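# Universal Quantum Inductive Inference by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiroka, Hsieh, and Shirakawa [arXiv 2026] extended Solomonoff induction to quantum sources that may be entangled across time. Their main theorem gives a single learner that predicts every source with an $s$-bit description, to trace distance $\epsilon$ and with failure probability $\delta$, with round complexity $O(s\epsilon^{-2}\delta^{-1})$. Their proof rests on the universal recovery theorem of Junge, Renner, Sutter, Wilde, and Winter [Ann. Henri Poincaré 2018], which comes from complex interpolation. We give a short, self-contained proof of the full inference theorem. It consists of rescaling a real integration variable, completing a square, and applying the Cauchy–Schwarz inequality. It uses no entropy, no recovery theorem, no operator convexity, and no complex or Fourier analysis.

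## 1 Introduction

Solomonoff's predictor [Sol64, Sol78] treats its data as though they came from a mixture of all programs. If the true source has an $s$-bit program, the mixture gives it weight $2^{-O(s)}$. A few lines of calculation then bound the total squared prediction error by $O(s)$.

Hiroka, Hsieh, and Shirakawa [HHS26] showed that the same bound holds for quantum sources. Their learner holds one copy of the past registers and must extend it by the next register, with the correct correlations. The mixture is built much as in the classical case, but the analysis is far deeper. The classical argument uses Pinsker's inequality. The quantum argument replaces it with the universal recovery theorem [JRSWW18], a strengthening of the monotonicity of quantum relative entropy, and hence of strong subadditivity.

The inference theorem itself does not mention entropy. This suggests the following question.

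> *Can the optimal bound for quantum inductive inference be proved directly, by elementary linear algebra?*

We show that it can.

### 1.1 Our Results

A source is a state on $m$ registers of $n$ qubits each. Its preparation circuit is printed within $t$ steps by an unknown program of at most $s$ bits. The registers are measured in order by arbitrary quantum instruments. At a uniformly random round, the learner receives the earlier outcomes and post-measurement registers. With probability at least $1-\delta$, it must produce their joint state with the next outcome and register to within trace distance $\epsilon$.

**Theorem 1.1 (Universal quantum inductive inference, restated in Theorem 4.2).** *Universal quantum inductive inference can be solved with round complexity*
$$r(s,\epsilon^{-1},\delta^{-1})=\frac{3(s+1)}{\epsilon^2\delta}.$$

This is [HHS26, Theorem 1.1] with an explicit constant. As there, the learner is told neither $m$ nor the later instruments, and the bound does not depend on $n$ or $t$. Our contribution is the proof. We do not revisit the tomography, lower bound, or hardness results of that paper.

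The original proof uses the recovery theorem, the monotonicity of relative entropy, the operator monotonicity of the logarithm, and the Fuchs–van de Graaf inequality. We replace all four by the three short calculations in Section 3.2. The only integrals we evaluate are those of $(a+u)^{-2}$ and $(1+u)^{-1}-(N+u)^{-1}$.

### 1.2 Related Works

**Universal prediction.** Predicting with a dominating mixture and telescoping the errors is Solomonoff's method [Sol78]. Quantum universal mixtures go back to Gács [Gac01]. The problem studied here, and the idea of applying a recovery channel of the mixture, are due to [HHS26].

**Recovery theorems.** Exact recovery is due to Petz [Petz86], and approximate recovery to Fawzi and Renner [FR15]. Proofs of the latter and its extensions use limits of tensor powers [FR15, STH16] or complex interpolation [Wil15, JRSWW18, SBT17]. The shortest earlier route we know to a bound sufficient for Theorem 1.1 is that of Yang [Yan26a]. It forms an analytic function from complex powers of four density matrices and differentiates the Poisson formula for a strip at a boundary point. The resulting bound must still be combined with the entropy argument of [HHS26]. Our proof needs neither stage. Our channel turns out to be that of [JRSWW18] in a different Kraus representation (Remark 3.5). We do not reprove their general fidelity inequality.

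**Quadratic methods.** The quadratic functional in Lemma 3.4 is the one in the variational formulas of Pusz and Woronowicz [PW78] and Kosaki [Kos86]. Ruskai [Rus07] used the associated resolvents in an elementary proof of strong subadditivity. Our completion of the square is a form of the resolvent identity of Carlen and Vershynina [CV20]; see also [Yan26b, Lemma III.3]. The recovery bounds derived from that identity in [CV20, GW21] lose in the exponent or have state-dependent prefactors, so they do not give Theorem 1.1. Lemmas 3.2 and 3.3 remove this loss. To our knowledge, these two lemmas are the new part of the argument.

## 2 Technical Overview

Ignore the instruments for now. Let $\rho_i$ and $\mu_i$ be the states of the first $i$ registers under the source and under a uniform mixture of $N$ candidates that include it. Thus $\rho_i\le N\mu_i$. For classical probabilities,
$$\frac{\rho_i}{\rho_{i-1}}=\frac{\mu_i}{\mu_{i-1}}\quad\Longleftrightarrow\quad\frac{\rho_i}{\mu_i}=\frac{\rho_{i-1}}{\mu_{i-1}}.$$
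In words, the mixture predicts correctly exactly when the likelihood ratio does not move. We make this equivalence quantitative for matrices.

Encode a ratio $a/b$ by the function $\lambda\mapsto a/(a+\lambda b)$. Its matrix version, written $[A:B]$, is the solution $K$ of $AK+\lambda KB=A$. It has three useful properties.

1. As $\lambda$ varies, the matrices $[\mu_i:\mu_{i-1}]$ are the Kraus operators of a channel $\mathcal R_{\mu_i}$ that extends $\mu_{i-1}$ to $\mu_i$. This channel is the learner.
2. The two middle terms of a proportion can be exchanged without changing its squared error.
3. The matrix $[\rho_i:\mu_i]$ minimizes a fixed quadratic functional among operators on the first $i$ registers. Its squared increments are therefore bounded by a telescoping sum.

These properties give, in order, the three lines of the proof:
$$\begin{aligned}
\sum_i \mathsf{TD}\big(\rho_i,\mathcal R_{\mu_i}(\rho_{i-1})\big)^2
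&\le\sum_i\int_0^\infty\big\|([\rho_i:\rho_{i-1}]-[\mu_i:\mu_{i-1}])\,\rho_{i-1}^{1/2}\big\|_2^2\,d\lambda\\
&=\sum_i\int_0^\infty\big\|([\rho_i:\mu_i]-[\rho_{i-1}:\mu_{i-1}])\,\mu_i^{1/2}\big\|_2^2\,d\lambda\\
&\le\int_0^\infty\Big(\frac1{1+\lambda}-\frac1{N+\lambda}\Big)d\lambda=\ln N.
\end{aligned}$$
With the Kraus operators held fixed, the first bound is linear in the input state. Conditioning on measurement outcomes therefore costs nothing.

## 3 Preliminaries

### 3.1 Basic Notations

All spaces are finite-dimensional. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathsf{TD}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We use the Cauchy–Schwarz inequality $\|GH\|_1\le\|G\|_2\|H\|_2$ and the fact that discarding a register does not increase $\mathsf{TD}$.

The spectral decomposition of a positive definite matrix is written $A=\sum_a aP^A_a$. A fraction such as $\frac{A}{A+u}$, with $u$ a scalar, means $A(A+uI)^{-1}$. An operator on some of the registers is tensored with the identity when it appears alongside an operator on more of them. All integrals run over $(0,\infty)$.

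### 3.2 Ratios of Positive Matrices

**Definition 3.1 (Ratio).** For positive definite $A,B$ on the same space and $\lambda>0$, let
$$[A:B]:=\sum_{a,b}\frac{a}{a+\lambda b}\,P^A_aP^B_b .$$

We suppress the dependence on $\lambda$. The ratio is bounded and is $O(1/\lambda)$ as $\lambda\to\infty$, so all integrals below converge absolutely. Directly from the definition, $K=[A:B]$ satisfies
$$AK+\lambda KB=A \tag{1}$$
and
$$KP^B_b=\frac{A}{A+\lambda b}\,P^B_b,\qquad P^A_aK=P^A_a\,\frac{a}{a+\lambda B}. \tag{2}$$

**Lemma 3.2 (Extension channel).** *Let $A$ be a positive definite state on registers $\mathsf{PY}$, let $B=\mathrm{Tr}_{\mathsf Y}A$, and let $K=[A:B\otimes I_{\mathsf Y}]$. Then*
$$\mathcal R_A(\omega):=\int K(\omega\otimes I_{\mathsf Y})K^\dagger\,d\lambda$$
*is a channel from $\mathsf P$ to $\mathsf{PY}$. If a projector $\Pi$ on $\mathsf P$ commutes with $A$, then $\mathcal R_A(\Pi B)=\Pi A$.*

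*Proof.* The map is in Kraus form, so it is completely positive. By (2) and the substitution $u=\lambda/a$ in each term,
$$\int K^\dagger K\,d\lambda=\sum_a\int\frac{a}{a+\lambda B}\,P^A_a\,\frac{a}{a+\lambda B}\,d\lambda=\int\frac1{1+uB}\,A\,\frac1{1+uB}\,du .$$
The partial trace of the right side over $\mathsf Y$ is $\int B(1+uB)^{-2}du=I_{\mathsf P}$. Hence $\mathcal R_A$ preserves the trace.

Similarly, by (2) and the substitution $u=\lambda b$,
$$\mathcal R_A(B)=\sum_b\int b\,\frac{A}{A+\lambda b}\,P^B_b\,\frac{A}{A+\lambda b}\,d\lambda=\int\frac{A^2}{(A+u)^2}\,du=A .$$
If $\Pi$ commutes with $A$, taking the partial trace shows that it commutes with $B$. It then commutes with $K$, so $\mathcal R_A(\Pi B)=\Pi\,\mathcal R_A(B)=\Pi A$. ∎

**Lemma 3.3 (Exchange).** *For all positive definite $A,B,C,D$ on the same space,*
$$\int\big\|([A:B]-[C:D])B^{1/2}\big\|_2^2\,d\lambda=\int\big\|([A:C]-[B:D])C^{1/2}\big\|_2^2\,d\lambda .$$

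*Proof.* Every matrix $Z$ satisfies $\|ZB^{1/2}\|_2^2=\sum_{b,c}b\,\|P^C_cZP^B_b\|_2^2$. By (2) and the substitution $u=\lambda b$, the left side of the lemma equals
$$\sum_{b,c}\int b\,\Big\|P^C_c\Big(\frac{A}{A+\lambda b}-\frac{c}{c+\lambda D}\Big)P^B_b\Big\|_2^2d\lambda
=\sum_{b,c}\int\Big\|P^C_c\Big(\frac{A}{A+u}-\frac{bc}{bc+uD}\Big)P^B_b\Big\|_2^2du .$$
The last matrix in parentheses is Hermitian and is symmetric in $b$ and $c$. Taking the adjoint inside the norm swaps the two projectors. The expression is therefore unchanged when $B$ and $C$ are exchanged. ∎

**Lemma 3.4 (Telescoping).** *Let $\rho,\mu$ be positive definite states on $\mathsf Y_1\dots\mathsf Y_m$ with $\rho\le N\mu$. Let $\rho_i,\mu_i$ be their marginals on the first $i$ registers, with $\rho_0=\mu_0=1$, and let $L_i=[\rho_i:\mu_i]$. Then*
$$\sum_{i=1}^m\int\big\|(L_i-L_{i-1})\mu_i^{1/2}\big\|_2^2\,d\lambda\le\ln N .$$

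*Proof.* Fix $\lambda>0$ and define
$$q(L):=\mathrm{Tr}\big[(I-L)^\dagger\rho\,(I-L)\big]+\lambda\,\mathrm{Tr}\big[L\mu L^\dagger\big].$$
If $L$ acts only on the first $i$ registers, we may replace $\rho,\mu$ by $\rho_i,\mu_i$ in this formula. Put $Z=L_{i-1}-L_i$ and expand:
$$q(L_{i-1})-q(L_i)=2\,\mathrm{Re}\,\mathrm{Tr}\big[Z^\dagger(\rho_iL_i+\lambda L_i\mu_i-\rho_i)\big]+\|\rho_i^{1/2}Z\|_2^2+\lambda\|Z\mu_i^{1/2}\|_2^2 .$$
The first term vanishes by (1), and the second is nonnegative. Summing over $i$ gives
$$\sum_{i=1}^m\big\|(L_i-L_{i-1})\mu_i^{1/2}\big\|_2^2\le\frac{q(L_0)-q(L_m)}{\lambda}. \tag{3}$$

Since $L_0=1/(1+\lambda)$, we have $q(L_0)=\lambda/(1+\lambda)$. Let $w=\mathrm{Tr}[\rho L_m]$. Using $\mu\ge\rho/N$, then Cauchy–Schwarz, and then minimizing over $w\in\mathbb C$, we obtain
$$q(L_m)\ge\|\rho^{1/2}(I-L_m)\|_2^2+\frac\lambda N\|L_m\rho^{1/2}\|_2^2\ge|1-w|^2+\frac\lambda N|w|^2\ge\frac{\lambda}{N+\lambda}.$$
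The right side of (3) is thus at most $\frac1{1+\lambda}-\frac1{N+\lambda}$, whose integral is $\ln N$. ∎

*Remark 3.5 (not used below).* Put $r=a/b$ and $r'=a'/b'$. The coefficient of $P^A_aP^B_b\,\omega\,P^B_{b'}P^A_{a'}$ in $\mathcal R_A(\omega)$ is $rr'\ln(r/r')/(r-r')$, read as $r$ when $r=r'$. The averaged rotated Petz map of [JRSWW18] has the same coefficients, because its weight $\frac\pi2(\cosh\pi t+1)^{-1}$ has Fourier transform $\xi/\sinh\xi$. The two channels therefore coincide.

## 4 Universal Inductive Inference of Quantum States

Section 4.1 recalls the task from [HHS26]. Section 4.2 gives the learner and its analysis.

### 4.1 Definition of the Task

Circuits use a fixed finite universal gate set, as usual with computable entries. Let $\mathcal T$ be the set of Turing machines of description length at most $s$ that print a state-preparation circuit within $t$ steps. For $T\in\mathcal T$, pad the output of its circuit with qubits in state $|0\rangle$ and divide it into $n$-qubit registers $\mathsf R_1,\mathsf R_2,\dots$. Let $\sigma^T_i$ be the state of the first $i$ registers. The admissible sources of length $m$ are the states $\sigma^T_m$ with $T\in\mathcal T$.

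An instrument $\mathcal I_j=\{\mathcal E^{(j)}_y\}_y$ on $\mathsf R_j$ is a finite family of completely positive maps whose sum preserves the trace. It is given by a circuit for the channel
$$\mathcal M_j(\cdot)=\sum_y|y\rangle\langle y|_{\mathsf X_j}\otimes\mathcal E^{(j)}_y(\cdot),$$
whose output register is $\mathsf Y_j:=\mathsf X_j\mathsf R_j$. Define
$$\rho^T_i:=(\mathcal M_1\otimes\dots\otimes\mathcal M_i)(\sigma^T_i).$$
Each $\mathcal M_j$ preserves the trace, so $\rho^T_i$ is the marginal of $\rho^T_m$ on $\mathsf Y_1\dots\mathsf Y_i$.

Let $\rho$ be any state on $\mathsf Y_1\dots\mathsf Y_m$ that is classical on the outcome registers, such as $\rho^T_m$. Its marginals decompose over the histories $x=(x_1,\dots,x_{i-1})$ as
$$\rho_{i-1}=\sum_xp(x)\,|x\rangle\langle x|\otimes\omega_x,\qquad\rho_i=\sum_xp(x)\,|x\rangle\langle x|\otimes\tau_x. \tag{4}$$
Here $p(x)$ is the probability of $x$, and sums run over histories with $p(x)>0$. The state $\omega_x$ on $\mathsf R_1\dots\mathsf R_{i-1}$ is the post-measurement state. The state $\tau_x$ on $\mathsf R_1\dots\mathsf R_i\mathsf X_i$ is the prediction target.

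**Definition 4.1 ([HHS26, Definition 4.1]).** At round $i$, a learner receives the parameters $n,s,t,\epsilon^{-1},\delta^{-1}\in\mathbb N$, descriptions of $\mathcal I_1,\dots,\mathcal I_i$, the history $x$, and one copy of $\omega_x$. It *solves universal quantum inductive inference with round complexity $r$* if the following holds. For all parameters, all $m\ge r(s,\epsilon^{-1},\delta^{-1})$, all instruments $\mathcal I_1,\dots,\mathcal I_m$, and all $\rho=\rho^T_m$ with $T\in\mathcal T$, its output state $\tilde\tau_x$ satisfies
$$\Pr_{i\leftarrow\{1,\dots,m\},\ x\leftarrow p}\big[\mathsf{TD}(\tilde\tau_x,\tau_x)\le\epsilon\big]\ge1-\delta .$$

### 4.2 An Information-Theoretic Algorithm

**Theorem 4.2.** *There is a quantum algorithm that solves universal quantum inductive inference with round complexity $3(s+1)\epsilon^{-2}\delta^{-1}$.*

*Proof of Theorem 4.2.* We define the learner as a channel and bound its total squared error. We then approximate the channel by a circuit and apply Markov's inequality.

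**The learner.** Let $N=|\mathcal T|+1\le2^{s+1}$, let $d_i$ be the dimension of $\mathsf Y_1\dots\mathsf Y_i$, and set
$$\mu_i:=\frac1N\Big(\frac{I}{d_i}+\sum_{T\in\mathcal T}\rho^T_i\Big).$$
These states are the marginals of $\mu:=\mu_m$. The state $\mu$ is positive definite and classical on the outcome registers, and $\rho^T_m\le N\mu$ for every $T\in\mathcal T$. Moreover, $\mu_i$ is determined by $n,s,t$ and $\mathcal I_1,\dots,\mathcal I_i$, all of which the learner knows. At round $i$, the learner acts as follows.

1. Adjoin the history to the input, forming $\hat\omega_x:=|x\rangle\langle x|\otimes\omega_x$.
2. Apply the channel $\mathcal R_{\mu_i}$ of Lemma 3.2, with $\mathsf P=\mathsf Y_1\dots\mathsf Y_{i-1}$ and $\mathsf Y=\mathsf Y_i$.
3. Discard $\mathsf X_1,\dots,\mathsf X_{i-1}$ and output the remaining registers.

Let $\Lambda_x$ denote the channel given by these three steps.

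**The total error.** We claim that every state $\rho\le N\mu$ that is classical on the outcome registers satisfies
$$\sum_{i=1}^m\sum_xp(x)\,\mathsf{TD}\big(\Lambda_x(\omega_x),\tau_x\big)^2\le\ln N. \tag{5}$$
It suffices to prove this for positive definite $\rho$. For a general $\rho$, apply that case to $(1-\eta)\rho+\eta\mu$, keep only the histories of positive probability under $\rho$, and let $\eta\to0$. The channels $\Lambda_x$ do not depend on $\eta$, so each remaining term converges.

Fix $i$ and $x$, and put
$$G=[\rho_i:\rho_{i-1}]\,\hat\omega_x^{1/2},\qquad H=[\mu_i:\mu_{i-1}]\,\hat\omega_x^{1/2}.$$
By (4) and Lemma 3.2 with $\Pi=|x\rangle\langle x|$,
$$\int GG^\dagger d\lambda=\mathcal R_{\rho_i}(\hat\omega_x)=|x\rangle\langle x|\otimes\tau_x,\qquad\int HH^\dagger d\lambda=\mathcal R_{\mu_i}(\hat\omega_x).$$
Both are states, so $\int\|G\|_2^2\,d\lambda=\int\|H\|_2^2\,d\lambda=1$. Discarding the history turns them into $\tau_x$ and $\Lambda_x(\omega_x)$. Since $GG^\dagger-HH^\dagger=(G-H)G^\dagger+H(G-H)^\dagger$, Cauchy–Schwarz gives
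$$\mathsf{TD}\big(\Lambda_x(\omega_x),\tau_x\big)\le\frac12\int\|G-H\|_2\big(\|G\|_2+\|H\|_2\big)d\lambda\le\Big(\int\|G-H\|_2^2\,d\lambda\Big)^{1/2}.$$

The quantity $\|G-H\|_2^2$ is linear in $\hat\omega_x$, and $\sum_xp(x)\hat\omega_x=\rho_{i-1}$. Squaring and averaging over $x$ therefore yields
$$\begin{aligned}
\sum_xp(x)\,\mathsf{TD}\big(\Lambda_x(\omega_x),\tau_x\big)^2
&\le\int\big\|([\rho_i:\rho_{i-1}]-[\mu_i:\mu_{i-1}])\,\rho_{i-1}^{1/2}\big\|_2^2\,d\lambda\\
&=\int\big\|([\rho_i:\mu_i]-[\rho_{i-1}:\mu_{i-1}])\,\mu_i^{1/2}\big\|_2^2\,d\lambda .
\end{aligned}$$
The equality is Lemma 3.3 with $(A,B,C,D)=(\rho_i,\ \rho_{i-1}\otimes I,\ \mu_i,\ \mu_{i-1}\otimes I)$. Summing over $i$ and applying Lemma 3.4 proves (5).

**Implementation.** The learner can compute $\mu_i$ to any precision by simulating the machines in $\mathcal T$ and the given instruments. The matrix $K=[\mu_i:\mu_{i-1}]$ solves the nonsingular linear system (1), so it is a computable function of $\lambda\ge0$. All eigenvalues of $\mu_i$ and $\mu_{i-1}$ lie in $[1/(Nd_i),1]$, so Definition 3.1 gives the explicit tail bound $\|K\|_2^2\le d_i(Nd_i/\lambda)^2$. The matrix of $\Lambda_x$ is therefore computable to any precision.

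By exhaustive search, the learner finds a circuit whose output is within trace distance $\epsilon/2$ of that of $\Lambda_x$ on every input. The search terminates because the gate set is universal. The learner runs this circuit on $\omega_x$ to obtain $\tilde\tau_x$.

**Round complexity.** Apply (5) to $\rho=\rho^T_m$. By Markov's inequality,
$$\Pr_{i,x}\big[\mathsf{TD}(\tilde\tau_x,\tau_x)>\epsilon\big]\le\Pr_{i,x}\Big[\mathsf{TD}\big(\Lambda_x(\omega_x),\tau_x\big)>\frac\epsilon2\Big]\le\frac{4\ln N}{m\epsilon^2}\le\frac{3(s+1)}{m\epsilon^2}.$$
This is at most $\delta$ whenever $m\ge3(s+1)\epsilon^{-2}\delta^{-1}$. ∎

## 5 AI Disclosure

This paper, including its proofs, was written by an AI model.
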